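# A Locally Private Incentive Design for Traffic Offload: The Cost of Not Trusting the Government

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government can reduce congestion by paying passengers to take public transport. A differentially private reverse auction hides their inconvenience costs from anyone who observes the selection, but not from the government. We ask what local privacy budget $\lambda$ is needed to do as well as every $\epsilon$-differentially private auction when the government never sees a bid. We answer this question for every feasibility constraint, assuming independent costs. Let $d$ be the largest number of passengers on which two adjacent vertices of the polytope of feasible selections differ. For $\epsilon\le1$, the required budget satisfies
$$e^{\lambda}-1=\Theta\big(\epsilon\sqrt d+(\epsilon\sqrt d)^3\big)$$
with absolute constants. The upper bound uses one message per passenger. It exactly reproduces the selection probability and expected payment of every passenger at every cost, and it preserves truthfulness and individual rationality. The lower bound holds for arbitrarily interactive protocols that only have to match expected welfare. When offloads are small integers, the budget is bounded independently of the number of passengers $N$. When they are real numbers, even nearly equal ones, it can grow as $\frac32\ln N$.

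## I. Introduction

Moving trips from private cars to public transport relieves congestion. Passengers who switch must be compensated, and the compensation they require reveals their schedules and means. Niu and Clark [1] proposed a reverse auction in which the government meets an offload quota on each origin-destination (OD) pair while keeping the set of selected passengers differentially private. They also proposed a posted-price design that collects no bids.

Both designs trust the government, which reads the costs in the first and can infer marginal costs from the responses in the second. In this work, we investigate what that trust buys. Since the selection is public, it must already be noisy about each passenger, so one may hope to move the noise to the passengers' devices at little cost. There are two challenges. Independent noise does not respect hard quotas, and the noise of many passengers can accumulate in a single decision.

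We show that one geometric parameter measures both effects: the length $d$ of the longest edge of the feasibility polytope. We make the following contributions.

- We convert every $\epsilon$-differentially private auction into a one-round locally private mechanism with the same selection probabilities and expected payments. For $\epsilon\le1$, its budget satisfies $e^\lambda-1=O(u+u^3)$, where $u=\epsilon\sqrt d$.
- We prove a matching lower bound for each feasibility constraint. This determines the required budget up to an additive constant, and up to a constant factor when it is small.
- We give a second bound with small constants, $\sinh(\lambda/2)=(d-1)\sinh\epsilon$, for $d\ge2$ and all $\epsilon$.
- We evaluate $d$ for the quotas of [1] and find that it depends on how finely offload is measured.

Section II reviews related work and Section III formulates the problem. Section IV presents the mechanism, Section V the lower bound, and Section VI a case study. Section VII concludes.

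## II. Related Work

Differentially private mechanism design was developed in [2], [3], and Bayesian design of private releases in [4]. Under local privacy, recent work treats optimal stopping [5] and public goods observed through a fixed channel [6]. These works optimize within one trust model.

The two models have been compared for particular tasks. Summing $n$ inputs has a gap of order $\sqrt n$ [7], [8], and so does voting [9]. This known gap accounts for the linear term in our lower bound. Input perturbation is nearly optimal for spanning trees under a metric notion of privacy [10]. Shuffling converts local guarantees into central ones [11], which is the opposite direction to ours. We know of no earlier result that matches every private auction with no loss of welfare, or that determines the gap for every constraint.

Our upper bound requires showing that certain conditional selection probabilities can be realized. Border [12] characterized them for one item, and Alaei et al. [13] for matroids. Recognizing them is #P-hard already for one binary public decision [14]. Our main tool, Lemma 4, is a sufficient condition valid for every 0/1 polytope. For a segment, it is an inequality of Khintchine type (cf. [15]).

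Several ingredients are borrowed. The randomizer belongs to the piecewise and square-wave family [16], [17]. The variance scale $e^{-2\lambda/3}$ appears for the staircase mechanism [18]. Lemma 5 adapts the controller process of [19]. Proposition 1 combines the norm minimization of [20], Myerson payments [21], and inversion of the channel as in [6]. Proposition 2 uses a standard argument for partition identities [22].

## III. Problem Formulation

In this section, we describe the offload problem, the two kinds of interaction, and the quantity to be determined.

### A. Problem Overview

We consider one time step. Passenger $i\in\{1,\dots,N\}$ offers a public amount of offload $q_i>0$ and has a private cost $c_i\ge0$. The costs are independent, with known finitely supported distributions, which we call the prior. The government chooses a selection $X$ from a public family $\mathcal F\subseteq\{0,1\}^N$ with $|\mathcal F|\ge2$. The social welfare is $\sum_iX_i(q_i-c_i)$.

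In [1], each passenger is available for one OD pair. If $\mathcal N_s$ is the set of passengers of pair $s$ and $Q_s$ is its quota, then
$$\mathcal F=\Big\{X:\ \sum_{i\in\mathcal N_s}q_iX_i\ge Q_s\ \text{ for all }s\Big\}.\tag{1}$$
Until Section VI, $\mathcal F$ is arbitrary.

Let $P$ be the convex hull of $\mathcal F$. For $A,B\in\mathcal F$, let $A\triangle B$ be the set of coordinates on which they differ. Define
$$d=\max\{|A\triangle B|:\ [A,B]\text{ is an edge of }P\}.$$
We write $A^J$ for $A$ with the coordinates in $J$ flipped, and $v(x)=x(1-x)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### B. Case 1: Interaction with a Trusted Government

An *auction* maps the cost profile $c$ to a random $X\in\mathcal F$ and to payments. Let $x(c)=\mathbb E[X\mid c]\in P$. The *interim selection probability* of passenger $i$ is $\bar x_i(c_i)=\mathbb E_{c_{-i}}x_i(c)$.

The utility of passenger $i$ is its payment minus $c_iX_i$. A mechanism is *truthful* if entering the true cost maximizes expected utility whatever the others enter. It is *individually rational* if this expected utility is non-negative.

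### C. Case 2: Interaction with an Untrusted Government

In a *protocol*, each passenger enters a cost into its own device. The devices exchange discrete messages with the government for any number of rounds. A device's messages depend only on its input, its private coins, and the history. The government then chooses $X\in\mathcal F$ and the payments. The *transcript* $\Pi$ consists of all messages and $X$. A strategic passenger may choose its input but cannot alter the device.

### D. Notion of Privacy

**Definition 1** (Differential privacy [23]). A randomized map on cost profiles is $\epsilon$-differentially private if changing one cost changes the probability of any event by a factor of at most $e^\epsilon$. An auction is *$\epsilon$-private* if $c\mapsto X$ has this property. A protocol is *$\lambda$-locally private* if $c\mapsto\Pi$ is $\lambda$-differentially private.

**Definition 2** (Required budget). For $\epsilon>0$, let $\lambda_{\mathcal F}(\epsilon)$ be the infimum of all $\lambda$ with the following property. For every prior and every $\epsilon$-private auction, some $\lambda$-locally private protocol has at least the same expected welfare on true inputs.

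## IV. Solution for the Untrusted Setting

In this section, we construct a one-round protocol with the interim selection probabilities of a given $\epsilon$-private auction. The two then have the same expected welfare.

### A. Solution Approach

Fix $a,b>0$, put $R=(1+a)(1+b)$, and let $U$ be uniform on $[-1,1]$. For $t\in[-1,1]$, define
$$T(t)=\begin{cases}(1+a)(t+bU)&\text{with probability }1/(1+a),\\ RU&\text{with probability }a/(1+a).\end{cases}$$
Then $\mathbb E\,T(t)=t$. The density of $T(t)$ takes one value on the *window* $(1+a)[t-b,t+b]$ and a smaller value on the rest of $[-R,R]$. Neither value depends on $t$, and their ratio is
$$e^\lambda=1+\frac{1+b}{ab}.\tag{2}$$
Once its coins are fixed, $T$ is a non-decreasing affine function of $t$. Each passenger holds an independent copy $T_i$.

For fixed $c_{-i}$, let $m_i-h_i$ and $m_i+h_i$ be the smallest and largest values of $x_i(\cdot,c_{-i})$. Let $\bar m_i$ and $\bar h_i$ be the means of $m_i$ and $h_i$. Write
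$$x_i(c)=m_i(c_{-i})+h_i(c_{-i})\,t_i(c),\qquad \bar x_i(c_i)=\bar m_i+\bar h_i\,\bar t_i(c_i).$$
Here $t_i,\bar t_i\in[-1,1]$, and each is set to zero when its coefficient vanishes.

> **Algorithm 1** (Local version of an auction).
>
> 1. For each $i$, cut $[-R,R]$ into intervals at the window endpoints of all possible values of $\bar t_i$.
> 2. Passenger $i$ sends the midpoint $y_i$ of the interval containing $T_i(\bar t_i(c_i))$.
> 3. The government draws $X\in\mathcal F$ with mean $z(y)$, where $z$ is a $P$-valued rule satisfying
> $$\mathbb E[z_i(y)\mid y_i]=\bar m_i+\bar h_iy_i\quad\text{for all }i.\tag{3}$$

By (2), Algorithm 1 is $\lambda$-locally private. Given $c_i$ and $y_i$, the variable $T_i(\bar t_i(c_i))$ is uniform on its interval and has mean $y_i$. Thus $\mathbb E[y_i\mid c_i]=\bar t_i(c_i)$. Since $y_{-i}$ is independent of $(c_i,y_i)$, equation (3) gives $\Pr(X_i=1\mid c_i)=\bar x_i(c_i)$.

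It remains to show that (3) has a solution. We reduce this to a statement about a single cost profile.

**Definition 3** (Admissibility). A bounded random vector $Y$ with independent coordinates is *admissible* if
$$\mathbb E\max_{z\in P}w\cdot z\ \ge\ \mathbb E[w\cdot Y]$$
for every finite-valued random vector $w$ such that the pairs $(w_i,Y_i)$ are mutually independent.

**Lemma 1.** *Suppose that for every profile $c$, the vector with coordinates $Y_i^c=m_i(c_{-i})+h_i(c_{-i})T_i(t_i(c))$ is admissible. Then (3) has a solution.*

*Proof.* The left sides of (3), over all $P$-valued rules, form a compact convex set in finite dimension. By separation, it suffices to show that for all functions $w_i=w_i(y_i)$,
$$\sum_i\mathbb E[w_i(\bar m_i+\bar h_iy_i)]\le\mathbb E\max_{z\in P}w\cdot z.$$
On the left, we may replace $\bar m_i+\bar h_iy_i$ by $\bar m_i+\bar h_iT_i(\bar t_i(c_i))$. Because $T_i$ is affine for fixed coins, this quantity equals $\mathbb E_{c_{-i}}Y_i^c$. As $w_i$ does not depend on $c_{-i}$, the left side equals $\mathbb E[w\cdot Y^c]$. Given $c$, the pair $(w_i,Y_i^c)$ depends only on the coins of passenger $i$. Apply admissibility and average over $c$. ∎

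Put $K=e^\epsilon$. Dropping the index $i$, and writing $\ell=m-h$ and $\ell'=m+h$, privacy of the auction gives
$$\ell'\le K\ell,\qquad 1-\ell\le K(1-\ell').\tag{4}$$
This is the only consequence of privacy that we use. The parameter $d$ enters through the next lemma.

**Lemma 2.** *For $A,B\in\mathcal F$, there are weights $\gamma_{AB}(J)\ge0$ on the non-empty sets $J\subseteq A\triangle B$ such that $\sum_{J\ni j}\gamma_{AB}(J)=1$ for every $j\in A\triangle B$. Whenever $\gamma_{AB}(J)>0$, we have $|J|\le d$, and $A^J$ is a vertex of the smallest face of $P$ containing $A$ and $B$.*

*Proof.* The coordinates outside $A\triangle B$ are constant on that face. Hence each of its edges at $A$ has direction $A^J-A$, with $J\subseteq A\triangle B$ and $|J|\le d$. The vector $B-A$ is a non-negative combination of these directions. Take the coefficients as weights and compare coordinate $j$. ∎

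### B. Incentive Design with Optimal Budget

**Theorem 1.** *For every $\mathcal F$, prior, and $\epsilon$-private auction, Algorithm 1 reproduces all interim selection probabilities with*
$$e^\lambda-1\le2\max\{W,W^3\},\qquad W=128\,e^{3\epsilon}(e^\epsilon-1)\sqrt d.$$

To prove Theorem 1, we first give two lemmas. The first provides directions that move one coordinate and disturb the others little in total.

**Lemma 3.** *For every $z\in P$, there are vectors $D^{i,+}$ and $D^{i,-}$, $1\le i\le N$, with the following properties.*

1. *$D^{i,\pm}_i=\pm v(z_i)$.*
2. *For $t\ge0$, the smallest face containing $z$ contains $z+tD^{i,+}$ if $tz_i\le1$, and contains $z+tD^{i,-}$ if $t(1-z_i)\le1$.*
3. *$\sum_{i,\pm}(D^{i,\pm}_j)^2\le\frac d2\,v(z_j)$ for every $j$.*

*Proof.* Let $A,B$ be independent random vertices of that face, each with mean $z$. Put $G^i=\sum_{J\ni i}\gamma_{AB}(J)(A^J-A)$. By Lemma 2, $A+G^i$ lies in the face. Define
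$$D^{i,+}=\mathbb E\big[G^i\mathbf 1\{A_i=0,B_i=1\}\big],\qquad D^{i,-}=\mathbb E\big[G^i\mathbf 1\{A_i=1,B_i=0\}\big].$$
Property 1 is immediate. If $z_i=0$, then $D^{i,+}=0$. Otherwise,
$$z+tD^{i,+}=\mathbb E_A\Big[A+\mathbf 1\{A_i=0\}\,tz_i\,\mathbb E_B[G^i\mid B_i=1]\Big],$$
which is an average of points of the face when $tz_i\le1$. The other sign is symmetric, so property 2 holds.

Finally, $G^i_j=g_{ij}(B_j-A_j)$, where $g_{ij}=\sum_{J\ni i,j}\gamma_{AB}(J)\in[0,1]$ and $\sum_ig_{ij}\le d$. The variable $B_j-A_j$ takes each of the values $\pm1$ with probability $v(z_j)$. Therefore $|D_j^{i,\pm}|\le v(z_j)\le\frac14$ and $\sum_{i,\pm}|D^{i,\pm}_j|\le2d\,v(z_j)$. Multiplying these bounds gives property 3. ∎

The second lemma says that independent perturbations with variance of order $1/d$ are admissible, however large $N$ is.

**Lemma 4.** *Let $x\in P$ and $L\ge2$. Let $Z_1,\dots,Z_N$ be independent with mean zero, and suppose that*
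$$|Z_i|\le L,\qquad \max\{x_iZ_i,\ -(1-x_i)Z_i\}\le1-\frac1L,\qquad \mathbb EZ_i^2\le\frac1{16L^6d}.$$
*Then the vector with coordinates $Y_i=x_i+v(x_i)Z_i$ is admissible.*

*Proof.* We may take $Z_i=0$ when $v(x_i)=0$. Fix $w$ as in Definition 3, and put $\beta_i=\mathbb E[w_iZ_i]$. If $\beta_i<0$, replacing $Z_i$ by zero only increases $\mathbb E[w\cdot Y]$, so assume $\beta_i\ge0$. With $H=\sum_i\beta_iv(x_i)$, we must show that
$$\mathbb E\max_{z\in P}w\cdot(z-x)\ge H.$$
Passing to a face, we assume that $x$ is in the relative interior of $P$.

*Step 1: a regularized maximizer.* Let $\eta>0$, $\alpha_i=\beta_i+\eta$, $\|p\|^2=\sum_i\alpha_ip_i^2$, and $M=4L^5$. Define
$$\Phi(w)=\max_{z\in P}\big\{w\cdot(z-x)-M\|z-x\|^2\big\}.$$
The maximizer $z^*(w)$ is unique, so $\nabla\Phi(w)=z^*(w)-x$.

Since $x$ is in the relative interior, $\mu\mapsto\mathbb E\,\Phi(w+\mu)$ is coercive on the linear space parallel to $P$. Its gradient lies in that space and so vanishes at a minimizer $\mu$. Put $\tilde w=w+\mu$ and $z=z^*(\tilde w)$. Then $\mathbb Ez=x$ and $\mathbb E[\tilde w_iZ_i]=\beta_i$. It suffices to bound from below
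$$G=\mathbb E[w\cdot(z-x)]=\mathbb E[\tilde w\cdot(z-x)].$$

Let $g_i=\tilde w_i-2M\alpha_i(z_i-x_i)$. By first-order optimality, $z$ maximizes the linear function $g$ on $P$. Hence $g$ is constant on the smallest face containing $z$. Also $g\cdot(z-x)\ge0$, which gives
$$G\ge2M\sum_i\alpha_i\operatorname{Var}z_i.\tag{5}$$

*Step 2: resampling one passenger.* Let $(\tilde w_i',Z_i')$ be a fresh independent copy of $(\tilde w_i,Z_i)$. Put
$$\kappa=1+\frac1{2L},\qquad I_i=\mathbf 1\Big\{|z_i-x_i|\le\frac1{2L^2}\Big\},\qquad \Delta^i=\kappa I_i|Z_i'|\,D^{i,\pm},$$
where $D^{i,\pm}$ comes from Lemma 3 at $z$ and the sign is that of $Z_i'$.

If $I_i=1$ and $Z_i'>0$, then $\kappa Z_i'z_i\le\kappa(1-\frac1L+\frac1{2L})\le1$. The case $Z'_i<0$ is symmetric. Thus $z+\Delta^i$ lies in the smallest face containing $z$, and $g\cdot\Delta^i=0$.

Let $\tilde w^{(i)}$ be $\tilde w$ with coordinate $i$ replaced by $\tilde w_i'$. Using $z+\Delta^i$ as a candidate in the definition of $\Phi$, we obtain
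$$\Phi(\tilde w^{(i)})\ge\Phi(\tilde w)+(\tilde w_i'-\tilde w_i)\big(z_i-x_i+\kappa I_iZ_i'v(z_i)\big)-M\|\Delta^i\|^2.$$
The two values of $\Phi$ have the same expectation. Moreover, $\mathbb E[\tilde w_i'(z_i-x_i)]=0$, and $Z_i'$ is centered and independent of $\tilde w$. Taking expectations and summing over $i$ yields
$$G\ge\kappa\sum_i\beta_i\,\mathbb E[I_iv(z_i)]-M\sum_i\mathbb E\|\Delta^i\|^2.\tag{6}$$

*Step 3: the two sums.* We have $\mathbb E\,v(z_i)=v(x_i)-\operatorname{Var}z_i$. Since $v\le\frac14$, Chebyshev's inequality gives
$$\mathbb E[I_iv(z_i)]\ge v(x_i)-(1+L^4)\operatorname{Var}z_i.$$
By (5) and $\kappa(1+L^4)\le2L^4$, the first term on the right of (6) is at least $\kappa H-G/(4L)$. By property 3 of Lemma 3,
$$M\sum_i\mathbb E\|\Delta^i\|^2\le\frac{M\kappa^2}{16L^6d}\cdot\frac d2\sum_j\alpha_jv(x_j)\le\frac{H+\eta N}{4L}.$$
Therefore $(1+\frac1{4L})G\ge(1+\frac1{4L})H-\frac{\eta N}{4L}$. Letting $\eta\to0$ completes the proof. ∎

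*Proof of Theorem 1.* Put $r=1/W$, $b=\min\{r,1\}$, and $a=rb$. The privacy bound follows from (2). We claim that
$$R\le1+3r,\qquad\operatorname{Var}T(t)\le16r^2.$$
For $r\ge1$, both follow from $R=2+2r\le1+3r\le4r$. For $r\le1$, we have $R=1+r+r^2+r^3\le1+3r\le4$ and
$$\operatorname{Var}T(t)=at^2+\frac{(1+a)b^2}3+\frac{aR^2}{3(1+a)}\le7r^2.$$

Fix a profile $c$. We check the hypotheses of Lemma 4 at $x(c)$ with $L=2K$, dropping the index $i$. If $h=0$, take $Z=0$. Otherwise (4) gives $0<x<1$ and
$$2h\le(K-1)\min\{\ell,1-\ell'\}\le2(K-1)v(x).$$
Thus $Z=h(T(t)-t)/v(x)$ satisfies
$$|Z|\le(K-1)(2+3r)\le L,\qquad\mathbb EZ^2\le16r^2(K-1)^2=\frac1{16L^6d}.$$
Since $r(K-1)\le1/128$, we also have $Y^c\ge\ell-3rh\ge\ell/2\ge x/L$, and symmetrically $1-Y^c\ge(1-x)/L$. These two inequalities are equivalent to the remaining hypothesis of Lemma 4. Lemma 1 now applies. ∎

### C. Incentive Design with Small Constants

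The constants in Theorem 1 are large. The following bound is better for moderate $d$ or large $\epsilon$.

**Theorem 2.** *For $d\ge2$, the conclusion of Theorem 1 also holds with*
$$\sinh(\lambda/2)=(d-1)\sinh\epsilon.$$
*In particular, $\lambda\le2\epsilon+2\ln(d-1)$.*

We use a second criterion for admissibility.

**Lemma 5.** *Let $d\ge2$ and $x\in P$. Let $Y_i\in[0,1]$ be independent, with $\mathbb EY_i=x_i$ and $\mathbb E|Y_i-x_i|\le v(x_i)/(d-1)$. Suppose that each $Y_i$ is constant or has a density that is non-decreasing below $x_i$ and non-increasing above it. Then $Y$ is admissible.*

*Proof.* Put $k=d-1$, and write $x=\sum_\omega p_\omega A_\omega$ as a convex combination of vertices. Let the list $(A_\omega)$ evolve in continuous time by two kinds of moves.

- Each passenger $i$ has a Poisson clock of rate one. At each ring, it draws $\omega'\sim p$. Every $A_\omega$ that differs from $A_{\omega'}$ at $i$ becomes $A_\omega^J$, where $J\ni i$ has probability $\gamma_{A_\omega A_{\omega'}}(J)$.
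- For all $\omega,\omega',J$, the vertex $A_\omega$ also becomes $A_\omega^J$ at rate $p_{\omega'}\gamma_{A_\omega A_{\omega'}}(J)(d-|J|)$.

After the first ring of $i$, the whole list agrees at $i$, and that coordinate never changes again. Hence the list ends at a single $X\in\mathcal F$.

Run the process without the clock of $j$. A set $J\ni j$ is then triggered by $|J|-1$ clocks and by the extra rate $d-|J|$. By Lemma 2, the drift of $A_{\omega,j}$ is $k\sum_{\omega'}p_{\omega'}(A_{\omega',j}-A_{\omega,j})$. Solving this linear system gives
$$\mathbb EA_{\omega,j}(\tau)=x_j+e^{-k\tau}(A_{\omega,j}(0)-x_j).$$
In the full process, the mean of $X_j$ given the time and index of the first ring of $j$ is therefore
$$V_j=x_j+U_j^k(B_j-x_j),$$
where $U_j$ is uniform on $[0,1]$ and $B_j$ is Bernoulli$(x_j)$, all independent.

We next compare $Y_j$ with $V_j$, dropping the index and assuming that $Y$ has density $f$. For $x\le\xi<1$, the inequality $U^k\ge1-k(1-U)$ gives
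$$\frac{\mathbb E(V-\xi)^+}{(1-\xi)^2}\ge\frac{v(x)}{2k(1-x)^2}\ge\frac{\mathbb E(Y-x)^+}{(1-x)^2}\ge\frac{\mathbb E(Y-\xi)^+}{(1-\xi)^2}.$$
The last step holds because the final ratio equals $\int_0^1sf(\xi+s(1-\xi))\,\mathrm ds$, which is non-increasing in $\xi$. The lower tails compare symmetrically and the means agree, so $Y$ is below $V$ in the convex order.

By Strassen's theorem [24], the convex order yields a martingale coupling. We may thus arrange $\mathbb E[V_j\mid w_j,Y_j]=Y_j$, independently over $j$. Draw $X$ from its conditional law given $(V_1,\dots,V_N)$. Then $\mathbb E[w_jX_j]=\mathbb E[w_jV_j]=\mathbb E[w_jY_j]$ for every $j$, which proves admissibility. ∎

*Proof of Theorem 2.* Put $\Gamma=e^{\lambda/2}$, so that $K\le\Gamma\le(d-1)K$. Take $a=1/(\Gamma-1)$ and $b=1/\Gamma$. Then (2) holds and $R=(\Gamma+1)/(\Gamma-1)$.

By (4), $Y^c\ge\ell-2h/(\Gamma-1)\ge0$, and symmetrically $Y^c\le1$. The window has endpoints $(\Gamma t\pm1)/(\Gamma-1)$ and contains $t$, so the density condition of Lemma 5 holds. Direct integration gives
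$$\mathbb E|T(t)-t|=\frac{R+1}{2\Gamma}\Big(1+\frac{t^2}R\Big)\le\frac1{\sinh(\lambda/2)}.$$
If $h>0$, then (4) gives $2h/v(\ell)=2h/\ell+2h/(1-\ell)\le K-1/K$, and likewise at $\ell'$. By concavity, $h\le v(x)\sinh\epsilon$. Hence $\mathbb E|Y^c-x|\le v(x)/(d-1)$, and Lemmas 5 and 1 apply. ∎

### D. Truthfulness and Individual Rationality

**Proposition 1.** *If the auction is truthful and individually rational, then the protocols of Theorems 1 and 2 can be given both properties with no further messages. Every passenger receives the same expected payment as in the auction, at every cost.*

*Proof.* Choose the solution of (3) that minimizes $\mathbb E\sum_jz_j(y)^2$. We claim that $z_i$ is non-decreasing in $y_i$.

Suppose that $y_i<y_i'$ and $z_i(y_i,y_{-i})>z_i(y_i',y_{-i})$. By (3), the strict reverse inequality holds at some $y_{-i}'$. At each of $y_{-i}$ and $y_{-i}'$, move the vectors $z(y_i,\cdot)$ and $z(y_i',\cdot)$ a small fraction of the way toward their probability-weighted average. This lowers the objective and preserves (3) for $j\ne i$. The two fractions can be chosen so that the effects on passenger $i$ cancel, a contradiction.

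Let $c^1<\dots<c^n$ be the possible costs of passenger $i$. Let $\bar x^k$ and $\bar\pi^k$ be its interim selection probabilities and payments in the auction. Truthfulness implies that $\bar x^k$ is non-increasing and that
$$\bar\pi^k-\bar\pi^{k+1}=\zeta_k(\bar x^k-\bar x^{k+1})\quad\text{for some }\zeta_k\in[c^k,c^{k+1}].$$
Fix $y_{-i}$, and let $p_k$ be the selection probability in the protocol on input $c^k$. It is non-increasing in $k$, because $T_i$ and $z_i$ are monotone. Define the target expected payments
$$\pi_k=(\bar\pi^n-c^n\bar x^n)+c^np_n+\sum_{l=k}^{n-1}\zeta_l(p_l-p_{l+1}).$$
With true cost $c^j$, changing the input from $c^{k+1}$ to $c^k$ changes utility by $(\zeta_k-c^j)(p_k-p_{k+1})$. So $c^j$ is an optimal input. Its utility is at least that of input $c^n$, which is non-negative. Averaging $\pi_k$ over $y_{-i}$ gives $\bar\pi^k$.

It remains to realize these targets from the message. The value $\pi_k$ depends on $k$ only through $\bar t_i(c^k)$. The laws of $y_i$ for distinct values of $\bar t_i$ are linearly independent. Indeed, the coefficients of a dependence sum to zero, so the uniform parts cancel, and indicators of distinct windows are linearly independent. Hence some function of $y_i$ has mean $\pi_k$ on each input $c^k$. We use it as the payment at $y_{-i}$. ∎

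These guarantees hold in expectation over the coins. A realized payment may be negative.

## V. Lower Bound for the Untrusted Setting

In this section, we show that Theorem 1 has the right order for every constraint, even when interaction is allowed.

**Theorem 3.** *For every $\mathcal F$ and $0<\epsilon\le1$, with $u=\epsilon\sqrt d$,*
$$e^{\lambda_{\mathcal F}(\epsilon)}-1\gtrsim u+u^3.$$

We use the Berry–Esseen theorem in the following form. If independent variables each lie within $2$ of their means and their sum has variance $s^2$, then the distribution function of the sum is uniformly within $2/s$ of the matching normal one.

*Proof.* *Step 1: the prior.* Take an edge $[A,B]$ of length $d$, and relabel so that $A\triangle B=\{1,\dots,d\}$. Let $\mu$ be a linear function maximized on $P$ exactly on this edge. Let $\theta_1,\dots,\theta_d$ be independent and uniform on $\{k/d: k\in\mathbb Z,\ |k|\le d\}$, so that $\frac13\le\operatorname{Var}\theta_i\le1$. Set
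$$q_i-c_i=\mu_i+\eta(A_i-B_i)\theta_i\quad(i\le d),\qquad q_i-c_i=\mu_i\quad(i>d).$$
Scale $\mu$ down and then choose $\eta>0$ small. All costs are then positive, and every selection outside $\{A,B\}$ is always worse than $A$. We may therefore assume that a protocol outputs $A$ or $B$, encoded as $\sigma=1$ or $\sigma=-1$. Up to a positive factor and an additive constant, expected welfare is $\mathbb E[\sigma S]$, where $S=\sum_i\theta_i$.

By Berry–Esseen, there is an absolute constant $C_0\ge1$ such that
$$\Pr(S\in[\xi,\xi+\tau])\lesssim\tau/\sqrt d\qquad(\xi\in\mathbb R,\ \tau\ge1),\tag{7}$$
$$\Pr(|S|\le\tau)\gtrsim\tau/\sqrt d\qquad(C_0\le\tau\le\sqrt d).\tag{8}$$

*Step 2: the auction.* Choose $A$ with probability $1/(1+e^{-\epsilon S/2})$, and $B$ otherwise. One passenger changes $S$ by at most $2$, so this auction is $\epsilon$-private. It has $\mathbb E[\sigma S]=\mathbb E[S\tanh(\epsilon S/4)]$.

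Since $\mathbb ES^2\ge d/3$ and $\mathbb ES^4\le3d^2$, the Paley–Zygmund inequality gives $\Pr(S^2\ge d/6)\gtrsim1$. Hence
$$\mathbb E[\sigma S]\gtrsim\sqrt d\,\min\{1,u\}.\tag{9}$$
Applying (7) to consecutive intervals of length $1/\epsilon$ gives
$$\mathbb E[|S|-\sigma S]\le2\,\mathbb E\big[|S|e^{-\epsilon|S|/2}\big]\lesssim\frac1{\epsilon^2\sqrt d}.\tag{10}$$

*Step 3: the linear term.* Consider a $\lambda$-locally private protocol with at least this welfare, and put $\Lambda=e^\lambda$. The probability of a transcript is a product of factors, each depending on at most one input. Given $\Pi$, the $\theta_i$ are therefore independent. By privacy, the posterior probabilities of any two values of $\theta_i$ have ratio at most $\Lambda$.

Let $\hat\theta_i=\mathbb E[\theta_i\mid\Pi]$. Then $|\hat\theta_i|\le\Lambda-1$, and $\mathbb E[\hat\theta_i\hat\theta_j]=\mathbb E[\theta_i\theta_j]=0$ for $i\ne j$. Thus
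$$\mathbb E[\sigma S]\le\mathbb E\Big|\sum_i\hat\theta_i\Big|\le\sqrt d\,(\Lambda-1).$$
Comparison with (9) gives
$$\Lambda-1\gtrsim\min\{1,u\}.\tag{11}$$

*Step 4: posterior variance.* We next prove $\Lambda\gtrsim u^3$, for which we may assume $\Lambda\le d^{3/2}$. Let $V$ be the variance of some $\theta_i$ given some transcript, and let $p_{\min}$ be its smallest posterior probability. Then $V\ge p_{\min}(2d+1)/3$, so every posterior probability is at most $3\Lambda V/(2d+1)$.

At most $4d\sqrt V+1$ grid points lie within $2\sqrt V$ of the posterior mean. By Chebyshev's inequality, they carry mass at least $3/4$. Therefore
$$\frac34\le6\Lambda V^{3/2}+\frac{3\Lambda V}{2d},$$
which forces $V\ge\Lambda^{-2/3}/7$.

*Step 5: variance causes wrong decisions.* Put $\tau^2=d\Lambda^{-2/3}/7$. If $\tau$ is at most an absolute constant, then $\Lambda\gtrsim d^{3/2}\ge u^3$. So assume that $\tau$ exceeds a large absolute constant.

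Given $\Pi$, take the shortest initial segment of passengers whose posterior variances sum to at least $\tau^2$. It exists by Step 4. Let $\mathcal G$ consist of $\Pi$ and all $\theta_i$ outside this segment, and put $\hat S=\mathbb E[S\mid\mathcal G]$. Given $\mathcal G$, the variable $S-\hat S$ is a sum of independent centered terms bounded by $2$, and its variance lies in $[\tau^2,2\tau^2]$.

In particular, $\Pr(|S-\hat S|\le2\tau\mid\mathcal G)\ge\frac12$. By (7), $\hat S$ therefore lies in any given interval of length $\tau$ with probability $\lesssim\tau/\sqrt d$. For an integer $k_0\ge2$, Chebyshev's inequality now gives
$$\Pr\big(|S|\le\tau,\ |\hat S|>k_0\tau\big)\lesssim\frac\tau{\sqrt d}\sum_{k\ge k_0}\frac1{(k-1)^2}.$$
Fix $k_0$ as a large absolute constant. Subtracting from (8), we obtain
$$\Pr(|\hat S|\le k_0\tau)\gtrsim\tau/\sqrt d.$$

On this event, Berry–Esseen shows that $\Pr(S\ge\tau\mid\mathcal G)$ and $\Pr(S\le-\tau\mid\mathcal G)$ are both at least the standard normal tail at $k_0+1$, minus $2/\tau$. Both are thus $\gtrsim1$ when $\tau$ is large. Since $\mathcal G$ determines $\sigma$,
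$$\mathbb E[|S|-\sigma S]\gtrsim\tau^2/\sqrt d.$$
Comparison with (10) gives $\tau\lesssim1/\epsilon$, that is, $\Lambda\gtrsim u^3$.

For $u\le1$, the theorem follows from (11). For $u\ge1$, (11) gives $\Lambda-1\gtrsim\Lambda$, and we have shown $\Lambda\gtrsim u^3$. ∎

Combining Theorems 1 and 3 with the monotonicity of $\lambda_{\mathcal F}$ in $\epsilon$ gives the characterization.

**Corollary 1.** *For every $\mathcal F$, with absolute constants,*
$$e^{\lambda_{\mathcal F}(\epsilon)}-1=\Theta\big(\epsilon\sqrt d+(\epsilon\sqrt d)^3\big)\qquad(0<\epsilon\le1),$$
$$\lambda_{\mathcal F}(\epsilon)=\tfrac32\ln d+O(\epsilon)\qquad(\epsilon\ge1).$$

## VI. Case Study

In this section, we evaluate $d$ for the offload constraint (1).

### A. Offload in Whole Units

**Proposition 2.** *If every $q_i$ belongs to $\{1,\dots,\rho\}$, then $d\le2\rho$ for all quotas and any number of passengers and OD pairs. Some such instances have $d\ge\rho+1$.*

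*Proof.* The polytope is a product over OD pairs, so it suffices to treat one pair. Suppose that $|A\triangle B|>2\rho$ and $q\cdot A\le q\cdot B$. Consider the terms $q_i(B_i-A_i)$ for $i\in A\triangle B$, whose total is non-negative.

Starting from zero, add an unused positive term when the running sum is at most zero, and an unused negative term otherwise. The running sum stays in $\{1-\rho,\dots,\rho\}$.

- If this lasts $2\rho$ steps, two running sums coincide. Let $J$ index the terms added between them.
- If it stops earlier, the running sum and all unused terms must be positive, since the total is non-negative. Let $J$ index the used terms.

In both cases, $J$ is a non-empty proper subset of $A\triangle B$, and both $J$ and $J'=(A\triangle B)\setminus J$ have non-negative sums. Hence $A^J$ and $A^{J'}$ are feasible. They have the same midpoint as $A$ and $B$, so $[A,B]$ is not an edge.

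For the second claim, take one passenger with offload $\rho$, another $\rho$ passengers with offload $1$, and quota $\rho$. Exactly two selections meet the quota with equality, and they form an edge of length $\rho+1$. ∎

The experiment in [1] has $50000$ passengers with offloads near $3.5$. If offload is counted in whole units up to six, then $d\le12$. For $\epsilon=0.01$, $0.1$, and $1$, Theorem 2 gives local budgets of at most $0.22$, $1.91$, and $6.51$, with no loss of welfare.

### B. Offload in Arbitrary Amounts

Nearly equal offloads do not suffice. Take $N=2n\ge4$ passengers, quota $n$, and a small $\eta>0$. The first group has $n$ passengers with offload $1$. The second has one passenger with offload $1+(n-1)\eta$ and $n-1$ passengers with offload $1-\eta$.

Both $\sum_iX_i\ge n$ and $q\cdot X\ge n$ hold on $P$. The two groups are the only selections that make both inequalities tight, so they form an edge and $d=N$. For fixed $\epsilon$, Corollary 1 gives $\lambda_{\mathcal F}(\epsilon)=\frac32\ln N+O(1)$. At $\eta=0$, the same market has $d=2$ and a bounded budget.

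## VII. Conclusions

We determined the local privacy budget needed to replace a trusted government in a differentially private selection problem. For every feasibility constraint, it is governed by the longest edge of the polytope. One round attains the optimal order and preserves interim outcomes and incentives. For traffic offload, counting contributions in a few whole units keeps the budget bounded as the population grows.

The results concern pure differential privacy, one time step, and independent costs with a known prior. The rule (3) solves a linear program of exponential size, and we make no claim about running time.
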